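\documentclass[pra,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb,bbm,bm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\ran}{{\rm ran}\,}
\newcommand{\adj}{{\rm adj}}
\newcommand{\re}{{\rm Re}}
\newcommand{\ii}{{\rm i}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\par\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The number of bases needed for bounded-rank quantum-state tomography, to within one}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many fixed orthonormal bases must be measured so that almost every quantum state of rank $r$ is determined among all states. Baldwin, Deutsch, and Kalev showed that $4r+1$ bases suffice when the dimension $d$ is a power of two. We show that $2r+1-\lfloor r(r-1)/(d-1)\rfloor$ bases suffice in every dimension, and that no choice of bases can lower this number by more than one. The number is exactly optimal for $r\leq2$ and, as $d$ grows, for at least half of all ranks in the limit. For rank two and $d\geq4$, the minimum is five bases, although four are enough if the rank is known in advance. We also give one explicit sequence of bases whose first $2r+1$ members work for rank $r$. The state is recovered column by column from small linear systems, and for almost every state the error of a convex estimator is linear in the noise.
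\end{abstract}

\maketitle

\section{Introduction}
In most implementations of quantum-state tomography (QST), a setting of the apparatus corresponds to an orthonormal basis, and each setting has to be designed and calibrated. An arbitrary state in dimension $d$ requires $d+1$ settings. The states of interest in quantum information processing, however, usually have only a few significant eigenvalues. It is therefore natural to ask how many bases are needed when the rank of the state is at most $r$.

The answer depends on what the data are required to exclude~\cite{Flammia05,Heinosaari13,Chen13,BDK}. A rank-$r$ {\em complete} measurement separates the state from the other states of rank at most $r$. A rank-$r$ {\em strictly-complete} measurement separates it from all other states, so that the rank need not be assumed and the estimate can be found by convex optimization. As in Refs.~\cite{Flammia05,BDK}, both notions allow here a failure set of measure zero. Forbidding all exceptions is a different problem, for which complete measurements already need about twice as many outcomes at low rank~\cite{Heinosaari13,Chen13,KechWolf,Carmeli16}.

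For pure states, three bases are necessary and sufficient for completeness~\cite{Amiet99,Flammia05}, and Zambrano, Pereira, and Delgado~\cite{Zambrano} gave three bases with an analytic reconstruction. Less is known for higher rank. Baldwin, Deutsch, and Kalev~\cite{BDK}, extending the five bases of Goyeneche {\em et al.}~\cite{Goyeneche15}, constructed $4r+1$ rank-$r$ strictly-complete bases for $d$ a power of two. This count has served as a benchmark for adaptive schemes~\cite{Ahn19}, and to our knowledge it has not been lowered for fixed $r\geq2$ and large $d$. Later work gave $O(r\log(d/r))$ bases in arbitrary dimension~\cite{Wang24} and algebraic methods for completing a state from selected matrix elements~\cite{Sofi26}. On the other hand, a count of parameters only calls for about $2r$ bases.

In this work we remove the factor of two. We prove that
\begin{equation}\label{count}
2r+1-\Bigl\lfloor\frac{r(r-1)}{d-1}\Bigr\rfloor
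\end{equation}
bases suffice for strict-completeness, for all $1\leq r<d$, and that this exceeds the minimum by at most one. The gain comes from giving up the measurement of individual off-diagonal elements. Positivity confines each new column of the density matrix to a known space of real dimension at most $2r$. Thus $2r$ linear equations per column are enough, and one basis can supply an equation for every column.

We also prove a lower bound that goes beyond parameter counting: for $r\leq d-2$, a strictly-complete measurement with the least possible number of linearly independent outcomes cannot contain an orthonormal basis. This settles the case $r=2$, where it shows that strict-completeness costs exactly one basis more than completeness.

The remainder of the paper has six sections. Section~\ref{sec:setting} fixes the definitions and states the main theorem. Section~\ref{sec:complete} determines the number of bases needed for completeness. In Sec.~\ref{sec:strict} we derive from positivity a sufficient condition for strict-completeness, and then the lower bound. Noise is treated in Sec.~\ref{sec:noise}, two families of bases are constructed in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusions} lists what remains open. An algebraic lemma is proved in the Appendix.

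\section{Tomography with orthonormal bases}\label{sec:setting}
Throughout, $1\leq r\leq d-1$ and
\begin{equation}
n=r(2d-r).
\end{equation}
We write ${\cal S}$ for the set of states on $\CC^d$, ${\cal S}_r$ for those of rank at most $r$, and ${\cal R}_r$ for those of rank exactly $r$. The last set is a smooth manifold of dimension $n-1$, dense in ${\cal S}_r$. Dimensions and codimensions of sets are real. We identify $\CC^k$ with the span of $\ket0,\ldots,\ket{k-1}$.

A measurement is a POVM or a finite list of orthonormal bases, chosen independently of the state. Let $W$ be the real span of its POVM elements or basis projectors, and let $\Pi$ be the Hilbert--Schmidt orthogonal projection onto $W$. Two states give the same probabilities exactly when they have the same image under $\Pi$. Since $\id\in W$, the map $\Pi$ preserves the trace. For $m$ bases,
\begin{equation}\label{dimW}
\dim W\leq m(d-1)+1.
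\end{equation}

\stmt{Definition~1} A measurement is {\em rank-$r$ complete} if, for every $\rho\in{\cal R}_r$ outside a set of measure zero, no $\sigma\in{\cal S}_r$ other than $\rho$ satisfies $\Pi(\sigma)=\Pi(\rho)$. It is {\em rank-$r$ strictly-complete} if the same holds with $\sigma$ ranging over ${\cal S}$. The least numbers of orthonormal bases with these properties are denoted by $N_{\rm c}(d,r)$ and $N(d,r)$, respectively.
\medskip

The exceptional states form the failure set. It is semialgebraic, so if it has measure zero, its complement contains an open dense subset of ${\cal R}_r$. We use such standard facts about semialgebraic sets and their dimensions freely~\cite{BCR}. Our strictly-complete constructions will also work for almost every state of each rank below $r$.

It helps to see where the count $4r+1$ comes from. Apart from the computational basis, the bases of Ref.~\cite{BDK} consist of pairs $(\ket j\pm\ket k)/\sqrt2$ or $(\ket j\pm\ii\ket k)/\sqrt2$. The two probabilities of a pair add up to $\rho_{jj}+\rho_{kk}$, which is already known. Half of the outcomes are therefore redundant. Our main result says that almost all redundancy can be avoided.

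\stmt{Theorem~1} For all $1\leq r\leq d-1$,
\begin{align}
N(d,r)&\leq 1+\Bigl\lceil\frac{n-r}{d-1}\Bigr\rceil
=2r+1-\Bigl\lfloor\frac{r(r-1)}{d-1}\Bigr\rfloor,\label{upper}\\
N(d,r)&\geq N_{\rm c}(d,r)=\Bigl\lceil\frac{n}{d-1}\Bigr\rceil.\label{lower}
\end{align}
If $r\leq d-2$, then moreover
\begin{equation}\label{lower2}
N(d,r)\geq\Bigl\lceil\frac{n+1}{d-1}\Bigr\rceil.
\end{equation}
In particular, the bound~\eqref{upper} exceeds $N(d,r)$ by at most one. We have $N(d,1)=3$, and for $d\geq4$ we have $N(d,2)=5$ and $N_{\rm c}(d,2)=4$.
\medskip

Equation~\eqref{lower} is proved in Sec.~\ref{sec:complete}, Eq.~\eqref{lower2} in Sec.~\ref{ssec:obstruction}, and Eq.~\eqref{upper} in Sec.~\ref{ssec:ex2}. The special values follow by substitution. Table~\ref{tab} shows the bounds for four qubits.

\begin{table}[b]
\caption{Number of bases for rank-$r$ strict-completeness in dimension $d=16$.}\label{tab}
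\begin{ruledtabular}
\begin{tabular}{lcccccc}
$r$&1&2&3&4&5&6\\ \hline
$\min(4r+1,d+1)$, Ref.~\cite{BDK}&5&9&13&17&17&17\\
Sufficient, Eq.~\eqref{upper}&3&5&7&9&10&11\\
Necessary, Eq.~\eqref{lower2}&3&5&6&8&10&11
\end{tabular}
\end{ruledtabular}
\end{table}

The bounds~\eqref{upper} and~\eqref{lower} coincide for $d/2+o(d)$ of the $d-1$ ranks. To see this, put $D=d-1$. The bounds differ by $1-\delta_r$, where
\[
\delta_r=\lfloor r(r-1)/D\rfloor-\lfloor r(r-2)/D\rfloor\in\{0,1\}.
\]
For integers $h\neq0$ and $b$, the Gauss sum $\sum_{r=1}^{D}e^{2\pi\ii hr(r-b)/D}$ has modulus at most $\sqrt{2|h|D}$. By Weyl's criterion, the fractional parts of $r(r-b)/D$ then sum to $D/2+o(D)$. Hence $\sum_r\delta_r=\sum_r r/D+o(D)=D/2+o(D)$.

\section{Rank-$r$ complete bases}\label{sec:complete}
We begin with a topological observation, which will be used twice.

\stmt{Lemma~1} Let $Y$ be $\RR^{n-1}$ or the sphere $S^{n-1}$. Let $g:{\cal S}_r\to Y$ be continuous, semialgebraic, and smooth on ${\cal R}_r$. If $g^{-1}(g(\rho))=\{\rho\}$ for all $\rho$ in a nonempty open subset of ${\cal R}_r$, then the differential of $g$ is invertible at some point of this subset, and $g$ is onto.
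\pf The first claim follows from the constant rank theorem, applied where the rank of the differential is largest in the subset. Let $\rho_0$ be such a point.

The set ${\cal S}_{r-1}$ is empty or has dimension $n-1-(2d-2r+1)\leq n-4$. Thus $E=g({\cal S}_{r-1})$ is compact and has codimension at least three, so $Y\setminus E$ is connected. Over $Y\setminus E$, the map $g$ is a proper smooth map between manifolds of equal dimension. All its regular values therefore have the same number of preimages modulo two~\cite{Hirsch}. The point $g(\rho_0)$ lies outside $E$ and is a regular value with one preimage. An omitted point would be a regular value with none.\done

\stmt{Proposition~1} Every rank-$r$ complete measurement has $\dim W\geq n+1$. Conversely, if $m(d-1)\geq n$, then almost every choice of $m$ bases is rank-$r$ complete.
\pf The set $\Pi({\cal S})$ lies in an affine space of dimension $\dim W-1$. If $\dim W\leq n$, we may view $\Pi$ as a map ${\cal S}_r\to\RR^{n-1}$. By Lemma~1 it is onto, which is impossible because ${\cal S}_r$ is compact.

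For the converse we use a result of Kech and Wolf (Lemma~VI.1 of Ref.~\cite{KechWolf}): for a fixed Hermitian $X\neq0$, the tuples $(U_1,\ldots,U_m)\in U(d)^m$ for which every $U_iXU_i^\dagger$ has zero diagonal form a set of codimension at least $m(d-1)$. Fix $\rho\in{\cal R}_r$, and take the union of these sets over $X=\sigma-\rho$ with $\sigma\in{\cal S}_r\setminus\{\rho\}$. The union is semialgebraic, of codimension at least $m(d-1)-(n-1)>0$. So for each $\rho$, almost every tuple separates $\rho$ from the rest of ${\cal S}_r$. Fubini's theorem completes the proof.\done

Together with Eq.~\eqref{dimW}, this proves Eq.~\eqref{lower}. It also shows that the POVM with $n+1$ elements in Ref.~\cite{BDK} is minimal. For $r=1$ the bound $n+1=2d$ is due to Flammia, Silberfarb, and Caves~\cite{Flammia05}. The converse is the usual dimension count for almost-everywhere recovery~\cite{Rong17}, applied to bases. It says nothing about competing states of higher rank, to which we now turn.

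\section{Rank-$r$ strictly-complete bases: Two consequences of positivity}\label{sec:strict}

\subsection{Completing the density matrix column by column}\label{ssec:columns}
Suppose that the measured bases include the computational basis. Let $A_k$ be the leading $k\times k$ block of $\rho$. For $k=1,\ldots,d-1$, write
\begin{equation}
A_{k+1}=\begin{pmatrix}A_k&b_k\\ b_k^\dagger&\rho_{kk}\end{pmatrix},\qquad b_k\in\CC^k.
\end{equation}
We call $b_k$ the $k$th column. A measured vector $v=x+\beta\ket k$ with $x\in\CC^k$ has probability
\begin{equation}\label{born}
v^\dagger\rho v=x^\dagger A_kx+|\beta|^2\rho_{kk}+2\,\re(w^\dagger b_k),\quad w=\bar\beta x.
\end{equation}
Once $A_k$ is known, this is a real linear equation for $b_k$. We call $w$ a {\em probe} of column $k$. Let $L_k\subseteq\CC^k$ be the real span of all probes of column $k$, and let
\begin{equation}
K_k=\{b\in\CC^k:\re(w^\dagger b)=0\text{ for all }w\in L_k\}.
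\end{equation}

\stmt{Proposition~2} If a state $\rho$ satisfies
\begin{equation}\label{criterion}
K_k\cap\ran A_k=\{0\},\qquad k=1,\ldots,d-1,
\end{equation}
then no other state, of any rank, has the same probabilities.
\pf For every state, $b_k\in\ran A_k$. Indeed, $y\in\ker A_k$ satisfies $y^\dagger\rho y=0$, so positivity gives $\rho y=0$ and hence $b_k^\dagger y=0$.

Let $\sigma$ have the same probabilities as $\rho$. The two states have the same diagonal, and in particular the same block $A_1$. Suppose they have the same block $A_k$. The difference of their $k$th columns lies in $\ran A_k$, and by Eq.~\eqref{born} it lies in $K_k$. It is therefore zero, and the states have the same block $A_{k+1}$.\done

This is the Schur-complement completion of Ref.~\cite{BDK}, with measured elements replaced by arbitrary linear functions of a column. It is also analogous to trilateration, in which the points of a network are located one at a time~\cite{Zhu10}. The proof is a reconstruction algorithm. If $\rho\in{\cal S}_r$, each step is a linear system in at most $2r$ real unknowns, the coordinates of $b_k$ in $\ran A_k$. With exact data, condition~\eqref{criterion} can be checked along the way, so the output is certified without any assumption on the rank.

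Whether the condition holds for typical states can be read off from the dimensions of the spaces $L_k$.

\stmt{Proposition~3} Let $h\geq2r$, and suppose that
\begin{equation}\label{probes}
\dim L_k\geq\min(2k,h),\qquad k=1,\ldots,d-1.
\end{equation}
Then the states in ${\cal R}_r$ that violate condition~\eqref{criterion} form a set of codimension at least $h-2r+1$. In particular, the measurement is rank-$r'$ strictly-complete for every $r'\leq r$.
\pf If $2k\leq h$, then $K_k=\{0\}$ and the condition holds at $k$. Otherwise $K_k$ has codimension at least $h$ in $\CC^k$.

Write $\rho=ZZ^\dagger/\tr(ZZ^\dagger)$ with $Z\in\CC^{d\times r}$, and let $Z_k$ consist of the first $k$ rows of $Z$. Since $\ran A_k=\ran Z_k$, a violation at $k$ gives a unit vector $y\in\CC^r$ with $Z_ky\in K_k$. For fixed $y$ the linear map $Z\mapsto Z_ky$ is onto $\CC^k$, so such $Z$ form a set of codimension at least $h$. The union over the $(2r-1)$-dimensional sphere of vectors $y$ has codimension at least $h-2r+1$. The map $Z\mapsto\rho$ is a submersion from the matrices of rank $r$ onto ${\cal R}_r$, so the same bound holds for the violating states. Finally, the hypothesis for $r$ implies the hypothesis for $r'\leq r$.\done

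\subsection{An obstruction beyond parameter counting}\label{ssec:obstruction}
For $r=2$, four bases can span a space of dimension $4d-3=n+1$, and strictly-complete POVMs of this size exist~\cite{BDK}. Nevertheless, four bases are not enough.

\stmt{Proposition~4} Let $r\leq d-2$. If a rank-$r$ strictly-complete measurement includes an orthonormal basis, then $\dim W\geq n+2$.
\medskip

The idea is that if $\dim W=n+1$, the boundary of $\Pi({\cal S})$ lies on a hypersurface of degree $r+1$, whereas a measured basis produces a slice with $d$ flat sides. The degree bound comes from the following lemma, proved in the Appendix. For $Z\in\CC^{d\times r}$ with columns $z_1,\ldots,z_r$, put $W_Z=\{H\in W:HZ=0\}$.

\stmt{Lemma~2} Suppose that
\begin{itemize}
\item[(i)] for every $Z$ of rank $r$, the space $W_Z$ contains a nonzero positive semidefinite matrix;
\item[(ii)] for all $Z$ in a nonempty open set of matrices of rank $r$, the space $W_Z$ is spanned by one matrix, whose kernel is $\ran Z$.
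\end{itemize}
Then there is a nonzero real multilinear map $\Phi$, from $r$-tuples of Hermitian matrices to $W$, such that
\begin{equation}
H(Z)=\Phi(z_1z_1^\dagger,\ldots,z_rz_r^\dagger)
\end{equation}
satisfies $H(Z)\geq0$ and $H(Z)Z=0$ for all $Z$.
\medskip

\noindent{\em Proof of Proposition~4.} We may take the measured basis to be the computational one, so that $W$ contains all real diagonal matrices. By Proposition~1 we only need to exclude $\dim W=n+1$. Assume this equality.

{\em Step 1: The boundary.} The set $C=\Pi({\cal S})$ is a convex body in the $n$-dimensional affine space $\{X\in W:\tr X=1\}$. Its interior is the image of the full-rank states, because linear maps preserve relative interiors (Theorem~6.6 of Ref.~\cite{Rockafellar}). A state in ${\cal R}_r$ outside the failure set is therefore mapped to $\partial C$. By continuity, $\Pi({\cal S}_r)\subseteq\partial C$.

Radial projection from the interior point $\id/d$ is a homeomorphism from $\partial C$ to $S^{n-1}$. Hence
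\[
g(\rho)=\frac{\Pi(\rho)-\id/d}{\|\Pi(\rho)-\id/d\|},
\]
with the Hilbert--Schmidt norm, satisfies the hypotheses of Lemma~1, and
\begin{equation}\label{boundary}
\Pi({\cal S}_r)=\partial C.
\end{equation}
Lemma~1 also gives a nonempty open set $O\subseteq{\cal R}_r$, disjoint from the failure set, on which the differential of $g$ is invertible. In particular, $\Pi(O)$ is open in $\partial C$.

{\em Step 2: The hypotheses of Lemma~2.} Let $\rho\in{\cal R}_r$ be proportional to $ZZ^\dagger$. A supporting hyperplane of $C$ at $\Pi(\rho)$ gives a nonzero $H\in W$ with $\tr(H\rho)=0$ and $\tr(H\sigma)\geq0$ for all states $\sigma$. Thus $H\geq0$ and $HZ=0$, which is (i).

Now let $\rho\in O$. The tangent space at $\rho$ to the positive semidefinite matrices of rank $r$ is $T=\{ZY^\dagger+YZ^\dagger:Y\in\CC^{d\times r}\}$, and it has dimension $n$. If $X\in T$ and $\Pi(X)=0$, then $X$ is traceless, hence tangent to ${\cal R}_r$, and the differential of $g$ annihilates it. So $X=0$, and $\dim\Pi(T)=n$. Since $W_Z$ is the orthogonal complement of $\Pi(T)$ in $W$, it is spanned by $H$.

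Suppose that $Hv=0$ for a unit vector $v\notin\ran Z$. For small $\epsilon>0$, the state $(1-\epsilon)\rho+\epsilon vv^\dagger$ has rank $r+1$. Its image lies on the supporting hyperplane and is close to $\Pi(\rho)$, so it belongs to $\Pi(O)$. This is impossible, since $O$ avoids the failure set. Thus (ii) holds. (This step is an analog of the existence of maximal-rank stresses in rigidity theory~\cite{Gortler14}.)

{\em Step 3: An equation for the boundary.} With $\Phi$ from Lemma~2, define
\begin{align*}
{\cal F}(X_0,\ldots,X_r)&=\tr[X_0\Phi(X_1,\ldots,X_r)],\\
R(z_0,\ldots,z_r)&={\cal F}(z_0z_0^\dagger,\ldots,z_rz_r^\dagger)=z_0^\dagger H(Z)z_0.
\end{align*}
The function $R$ is nonnegative, not identically zero, and a Hermitian form in each argument. It vanishes when $z_0=z_i$ for some $i\geq1$. A zero of a positive semidefinite form lies in its kernel, so $R$ is unchanged by the substitutions $z_0\to z_0\pm z_i$ and $z_i\to z_i\pm z_0$. Three such substitutions take $(z_0,z_i)$ to $(z_i,-z_0)$. It follows that $R$ is symmetric, and it vanishes whenever two arguments coincide.

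Since the matrices $zz^\dagger$ span the Hermitian matrices, ${\cal F}$ is symmetric as well. It depends on $X_0$ only through $\Pi(X_0)$, and by symmetry the same is true of every argument. The homogeneous polynomial
\[
F(X)={\cal F}(X,\ldots,X)
\]
of degree $r+1$ therefore satisfies $F=F\circ\Pi$. If $X=\sum_{j=1}^ry_jy_j^\dagger$, each term $R(y_{j_0},\ldots,y_{j_r})$ in the expansion of $F(X)$ has a repeated argument. So $F$ vanishes on ${\cal S}_r$ and, by Eq.~\eqref{boundary}, on $\partial C$. On the other hand, $F(\id)$ is the mean of $R$ over independent standard complex Gaussian vectors, so $F(\id)>0$.

{\em Step 4: The diagonal slice.} A diagonal state is its own image under $\Pi$. If its $j$th entry is zero, it lies in $\partial C$, on the supporting hyperplane defined by $\ket j\bra j\in W$. Thus $F({\rm diag}(x_0,\ldots,x_{d-1}))$ is a nonzero homogeneous polynomial that vanishes on an open part of each hyperplane $x_j=0$. It is divisible by $x_0\cdots x_{d-1}$, and so $d\leq r+1$, a contradiction.\done

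Combining Proposition~4 with Eq.~\eqref{dimW} gives Eq.~\eqref{lower2}.

\section{Stability under noise}\label{sec:noise}
The argument of Proposition~2 has a quantitative version. Let $\bm p(\sigma)$ be the vector of outcome probabilities of $\sigma$, and use Euclidean and Hilbert--Schmidt norms.

\stmt{Proposition~5} Suppose that the bases include the computational basis and satisfy Eq.~\eqref{probes} with $h=2r$. Let $\rho\in{\cal R}_r$ satisfy condition~\eqref{criterion} and $\det A_r\neq0$, as almost every $\rho$ does. Then there is a constant $c_\rho$ such that, for all $\sigma\in{\cal S}$,
\begin{equation}
\|\sigma-\rho\|\leq c_\rho\|\bm p(\sigma)-\bm p(\rho)\|.
\end{equation}
\pf Put $\Delta=\sigma-\rho$ and $\epsilon=\|\bm p(\sigma)-\bm p(\rho)\|$. The constants in $O(\cdot)$ depend only on $\rho$ and the bases. The diagonal of $\Delta$ is $O(\epsilon)$. Assume that its leading $k\times k$ block is $O(\epsilon)$, and let $\delta\in\CC^k$ be its $k$th column. It suffices to show that $\delta=O(\epsilon)$. By Eq.~\eqref{born}, the distance from $\delta$ to $K_k$ is $O(\epsilon)$. This settles the case $k\leq r$, where $K_k=\{0\}$.

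For $k>r$, both $A_k$ and $A_{k+1}$ have rank $r$, so $A_{k+1}$ has a null vector $u=x+\ket k$ with $x\in\CC^k$. Let $y$ be any unit vector in $\ker A_k$. By positivity, $\rho u=\rho y=0$. The Cauchy--Schwarz inequality for $\sigma\geq0$ then gives
\[
|y^\dagger\Delta u|^2\leq(y^\dagger\Delta y)(u^\dagger\Delta u)=O\bigl(\epsilon(\epsilon+\|\delta\|)\bigr).
\]
Since $y^\dagger\Delta u=y^\dagger\delta+O(\epsilon)$, the distance from $\delta$ to $\ran A_k$ is $O(\epsilon+\sqrt{\epsilon\|\delta\|})$. By condition~\eqref{criterion}, the sum of the distances to $K_k$ and to $\ran A_k$ is a norm on the real vector space $\CC^k$. Hence $\|\delta\|=O(\epsilon+\sqrt{\epsilon\|\delta\|})$, which implies $\|\delta\|=O(\epsilon)$.\done

Suppose now that the observed frequencies $\bm f$ satisfy $\|\bm f-\bm p(\rho)\|\leq\eta$. The deviation may come from finite sampling, or from a prepared state that is only close to $\rho$. Any solution $\hat\rho$ of the convex problem $\min_{\sigma\in{\cal S}}\|\bm p(\sigma)-\bm f\|$ has $\|\bm p(\hat\rho)-\bm p(\rho)\|\leq2\eta$, and therefore $\|\hat\rho-\rho\|\leq2c_\rho\eta$. The constant depends on the state and may be large near the failure set.

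\section{Construction of rank-$r$ strictly-complete bases}\label{sec:examples}
It remains to find few bases that satisfy Eq.~\eqref{probes}. We give two constructions. The first is explicit and uses $2r+1$ bases, which equals the count~\eqref{count} when $r(r-1)<d-1$. The second attains that count in all cases.

\subsection{Example 1: A nested sequence}\label{ssec:ex1}
Choose $\omega$ on the unit circle with $\omega^j\neq1$ for $1\leq j\leq2d-2$, for instance $\omega=e^{\ii\pi/d}$. Let $\mathbbm B_0$ be the computational basis. For $\ell\geq1$, let $\mathbbm B_\ell$ consist of the vectors
\begin{align}
\ket{u^{\ell}_0}&=\frac1{\sqrt d}\sum_{j=0}^{d-1}\omega^{\ell j}\ket j,\nonumber\\
\ket{u^{\ell}_k}&=\frac1{\sqrt{k(k+1)}}\Bigl(k\,\omega^{\ell k}\ket k-\sum_{j=0}^{k-1}\omega^{\ell j}\ket j\Bigr),\label{helmert}
\end{align}
with $k=1,\ldots,d-1$. This is the Helmert basis of statistics~\cite{Lancaster65}, transformed by the phase shift $\ket j\mapsto\omega^{\ell j}\ket j$, so it is orthonormal. It is related to the binary-tree bases used for pure states in Ref.~\cite{Zambrano}. Here the tree gains one leaf at a time, so that each step has at most $2r$ unknowns. On a register of qubits, the bases with $\ell\geq1$ differ only by single-qubit phase gates.

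\stmt{Proposition~6} In every dimension $d>r$, the bases $\mathbbm B_0,\ldots,\mathbbm B_{2r}$ are rank-$r$ strictly-complete. More generally, for $t\geq1$, the failure set of the first $2r+t$ bases has codimension at least $t$ in ${\cal R}_r$.
\pf Put $h=2r+t-1$. Up to a nonzero real factor, the probe of column $k$ supplied by $\mathbbm B_\ell$ is
\[
w_\ell=\sum_{j=0}^{k-1}\omega^{\ell(j-k)}\ket j.
\]
Suppose that $\sum_\ell\lambda_\ell w_\ell=0$, where the $\lambda_\ell$ are real and $1\leq\ell\leq\min(2k,h)$. The real polynomial $\sum_\ell\lambda_\ell z^{\ell-1}$ then vanishes at $\omega^{-1},\ldots,\omega^{-k}$ and at their complex conjugates. These $2k$ points are distinct, and the degree is less than $2k$, so every $\lambda_\ell$ is zero. Thus Eq.~\eqref{probes} holds, and Proposition~3 applies.\done

The sequence does not depend on $r$. An experiment can therefore pass from rank $r$ to rank $r+1$ by adding two bases and keeping all earlier data. The corresponding step in Ref.~\cite{BDK} takes four.

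\subsection{Example 2: Redistributing the probes}\label{ssec:ex2}
Example~1 gives $2r$ probes to every column, although a column $k<r$ needs only $2k$. This wastes $r(r-1)$ probes. We now move them to later columns, saving one basis for every $d-1$ probes moved. Put
\begin{equation}
c_k=2\min(k,r),\qquad M=\Bigl\lceil\frac{n-r}{d-1}\Bigr\rceil.
\end{equation}
Then $\sum_{k=1}^{d-1}c_k=n-r=2r(d-1)-r(r-1)$. Since $r\leq d-1$, we have $M\geq r+1$.

The construction has three steps. First, list $c_1$ {\em slots} for column 1, then $c_2$ slots for column 2, and so on, and deal the whole list cyclically to $M$ bases. Second, assign a vector in $\CC^{k+1}$ to each slot of column $k$. We call the assignment {\em admissible} if the vectors of each basis are linearly independent. Third, apply the Gram--Schmidt procedure to the vectors of each basis in the order of the list, and complete the result arbitrarily to an orthonormal basis. The vector of a slot of column $k$ remains in $\CC^{k+1}$, so it supplies a probe of that column.

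\stmt{Proposition~7} Almost every assignment is admissible and yields $M$ bases that satisfy Eq.~\eqref{probes} with $h=2r$. Together with the computational basis, they are rank-$r$ strictly-complete.
\pf Consider one of the $M$ bases, and let $\nu(k)$ be the number of its slots in columns $1,\ldots,k$. The numbers $c_k$ are nondecreasing, so $c_1+\cdots+c_k\leq k(n-r)/(d-1)\leq kM$. Hence
\begin{equation}\label{nu}
\nu(k)\leq k.
\end{equation}
Any linearly independent choice for an initial part of the slots can therefore be extended to all of them. In particular, almost every assignment is admissible.

Perform the Gram--Schmidt procedure without normalization, which only rescales the probes by positive factors. Let $\Gamma_k$ be the Gram determinant of the $c_k$ probes from the slots of column $k$, with respect to the inner product $\re(w^\dagger w')$. It is a rational function of the real coordinates of the assignment, defined at every admissible assignment. We will find, for each $k$ separately, an admissible assignment with $\Gamma_k\neq0$. It then follows that almost every assignment makes all $\Gamma_k$ nonzero, so that $\dim L_k\geq c_k$ for all $k$.

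Fix $k$. Label the slots of column $k$, in order, by the vectors
\[
\ket0,\ \ii\ket0,\ \ket1,\ \ii\ket1,\ \ldots,\ \ket{c_k/2-1},\ \ii\ket{c_k/2-1}.
\]
They lie in $\CC^k$ and are linearly independent over $\RR$. Since $c_k<2M$, each basis has at most two slots in this column. If it has two, their positions differ by $M\geq2$, so their labels involve different indices.

For a given basis, let $I$ be the set of indices in its labels. We claim that
\begin{equation}\label{room}
\nu(j)+|I\cap\{0,\ldots,j\}|\leq j+1,\qquad1\leq j<k.
\end{equation}
If the intersection has at most one element, this follows from Eq.~\eqref{nu}. If it has two, both slots are among the first $\min(2j+2,c_k)=c_{j+1}$ slots of column $k$, and hence $c_{j+1}>M$. The basis then has at least one slot in each of the columns $j+1,\ldots,k$, and two in the last. So $k\geq\nu(k)\geq\nu(j)+k-j+1$, that is, $\nu(j)\leq j-1$. This proves the claim.

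By Eq.~\eqref{room}, we can go through the slots of this basis in the columns $j<k$, in order, and give each one an unused computational vector $\ket i$ with $i\leq j$ and $i\notin I$. If the basis has one slot in column $k$, with label $a$, give it the vector $a+\ket k$. If it has two, with labels $a$ and $a'$, give them
\[
a+\ket k\qquad\text{and}\qquad a'-a+\ket k.
\]
All vectors chosen for this basis are mutually orthogonal, so the Gram--Schmidt procedure leaves them unchanged. Do this for every basis, and extend to an admissible assignment. The probes supplied by a basis, namely $a$, or $a$ and $a'-a$, have the same real span as its labels. The $c_k$ probes of column $k$ thus span all $c_k$ labels, and $\Gamma_k\neq0$.

The last assertion follows from Proposition~3.\done

The total number of bases is $M+1$. This proves Eq.~\eqref{upper} and completes the proof of Theorem~1. In practice, independent Gaussian vectors give a suitable assignment with probability one.

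\section{Summary and Conclusions}\label{sec:conclusions}
We have determined, to within one, the number of orthonormal bases needed for rank-$r$ strict-completeness in every dimension and for every rank. The $4r+1$ bases of Ref.~\cite{BDK} can be replaced by $2r+1$ explicit bases, and by fewer once $r(r-1)\geq d-1$. The explicit bases retain an algebraic reconstruction, compatibility with convex estimation, and the possibility of raising the rank in stages. Dropping the assumption on the rank never costs more than one basis, and for $r=2$ and $d\geq4$ it costs exactly one.

We have not closed the last gap in all cases. For $r\geq3$ and $d-1>r(r-1)$, Theorem~1 leaves the two values $2r$ and $2r+1$. A set of $2r$ bases can have $\dim W$ as large as $n+(r-1)^2$, while Proposition~4 excludes only $\dim W\leq n+1$. Deciding between the two values will take a stronger obstruction or a different construction.

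Our results concern the number of settings. The basis vectors used here are superpositions of many levels, whereas those of Ref.~\cite{BDK} involve only two, and we have not estimated the constant in Proposition~5. How the choice of $\omega$, or a few additional bases, affects the number of copies needed for a given accuracy remains to be studied.

\appendix*
\section{Proof of Lemma 2}
We first treat a single vector. Polynomials in complex vectors are understood as polynomials in their real and imaginary parts.

\stmt{Lemma~3} Let $V$ be a real space of Hermitian $q\times q$ matrices, $q\geq2$, and put $V_\psi=\{X\in V:X\psi=0\}$. Suppose that $V_\psi$ contains a nonzero positive semidefinite matrix for every $\psi\neq0$. Suppose also that, for $\psi$ in a nonempty open set $\Psi\subseteq\CC^q\setminus\{0\}$, the space $V_\psi$ is spanned by a matrix $X_\psi\geq0$ with kernel $\CC\psi$. Then there is a nonzero homogeneous quadratic map $J:\CC^q\to V$ with $J(\psi)\psi=0$ for all $\psi$.
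\pf For nonparallel $\psi,\psi'\in\Psi$, the matrices $X_\psi$ and $X_{\psi'}$ are linearly independent, and their sum $G$ is positive definite. So $\dim V\geq2$, and $\det$ is a nonzero homogeneous polynomial on $V$. Each $X_\psi$ is a zero of one of its finitely many irreducible real factors. Hence there is such a factor $f$ for which
\[
\Psi_f=\{\psi\in\Psi:f(X_\psi)=0\}
\]
is Zariski dense, meaning that no nonzero polynomial vanishes on it. We show that $\deg f\leq2$.

For $X\in V$, let $p(X)$ be the sum of the squares of the minors of order $\dim V-1$ of the real linear map $Y\mapsto Y\adj(X)$ on $V$, where $\adj$ denotes the adjugate. This is a polynomial in $X$. Let $X$ be singular. If its corank is at least two, then $\adj(X)=0$ and $p(X)=0$. If its kernel is $\CC\varphi$, then $\adj(X)$ is a nonzero multiple of $\varphi\varphi^\dagger$, and $p(X)\neq0$ exactly when $V_\varphi=\RR X$. Two facts follow. Every singular $X$ with $p(X)\neq0$ is positive or negative semidefinite. Also $p(X_\psi)\neq0$ for $\psi\in\Psi$, so $f$ does not divide $p$.

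Write the elements of $V$ as $X-tG$, with $X$ in a fixed complement of $\RR G$. Since $f$ is homogeneous and $f(G)\neq0$, the polynomial $f(X-tG)$ has degree $\deg f$ in $t$, with constant leading coefficient. By Gauss's lemma it is irreducible over the field of rational functions of $X$, and it is coprime there to $p(X-tG)$ and to its own $t$-derivative. We can therefore choose a real $X$ for which it has $\deg f$ distinct complex roots $t$, none of them a root of $p(X-tG)$. These roots are eigenvalues of $G^{-1/2}XG^{-1/2}$, so they are real. For each of them $X-tG$ is semidefinite, so $t$ is the largest or the smallest eigenvalue. Thus $\deg f\leq2$.

Let $\Pi_V$ be the orthogonal projection onto $V$. The gradient of $\det$ on $V$ is $\Pi_V(\adj X)$. At a zero of $f$ it is a multiple of $\nabla f$. For $\psi\in\Psi_f$ there is consequently a real $\lambda_\psi$ with
\begin{equation}\label{gradient}
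\Pi_V(\psi\psi^\dagger)=\lambda_\psi\nabla f(X_\psi).
\end{equation}
The left-hand sides span $V$: if $Y\in V$ is orthogonal to all of them, then $\psi^\dagger Y\psi$ vanishes on $\Psi_f$, so $Y=0$. As $\dim V\geq2$, the gradient of $f$ is not constant. So $\deg f=2$, and $\nabla f$ is a surjective, hence invertible, linear map $Q:V\to V$. Put $J(\psi)=Q^{-1}\Pi_V(\psi\psi^\dagger)$. This map is nonzero, and it equals $\lambda_\psi X_\psi$ on $\Psi_f$. The polynomial $J(\psi)\psi$ vanishes on $\Psi_f$, and therefore everywhere.\done

\noindent{\em Proof of Lemma~2.} The equation $HZ=0$, for $H\in W$, is a real linear system whose coefficients are polynomials in $Z$. Its rank is maximal on a dense open set. By (ii), its solution space is one-dimensional on that set, and so also over the field of rational functions of $Z$. Let $H(Z)$ be a nonzero polynomial solution whose coordinates have no common factor. Every polynomial solution is then a polynomial multiple of $H(Z)$.

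{\em Sign.} By (i), $H(Z)$ is semidefinite on a dense set, and by continuity everywhere. Since its coordinates have no common factor, its zero set has codimension at least two, and the complement of that set is connected. There $\tr H(Z)$ does not vanish. After a change of sign, $H(Z)\geq0$ for all $Z$.

{\em Degree.} Write $Z=(z_1,Z')$, where $Z'$ is empty if $r=1$. Fix $Z'$ in the projection of the open set in (ii). Regard $V=\{X\in W:XZ'=0\}$ as a space of Hermitian matrices on $(\ran Z')^\perp\cong\CC^{d-r+1}$. By (i) and (ii), it satisfies the hypotheses of Lemma~3. Composing the resulting map with the projection onto $(\ran Z')^\perp$, we obtain a nonzero homogeneous quadratic map $J:\CC^d\to W$ with $J(z_1)Z=0$ for all $z_1$.

This identity is a homogeneous linear system for the coefficients of $J$, with entries polynomial in $Z'$. It has a nonzero solution for every $Z'$ in an open set, so it has one over the rational functions of $Z'$. Clearing denominators gives a nonzero polynomial solution of $HZ=0$ of degree two in $z_1$. Therefore $H(Z)$ has degree at most two in $z_1$.

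{\em Covariance.} For $\Lambda\in GL_r(\CC)$, the map $Z\mapsto H(Z\Lambda)$ is again a polynomial solution with no common factor. Hence $H(Z\Lambda)=\chi(\Lambda)H(Z)$ for a continuous homomorphism $\chi$ from $GL_r(\CC)$ to the nonzero real numbers. Every such homomorphism has the form $|\det\Lambda|^\alpha$. Taking $\Lambda={\rm diag}(\lambda,1,\ldots,1)$ shows that $|\lambda|^\alpha$ is a polynomial of degree at most two, so $\alpha$ is 0 or 2. If $\alpha=0$, then $H(tZ)=H(Z)$ for all $t>0$. In that case $H$ is constant, and $HZ=0$ forces $H=0$. So $\alpha=2$.

Thus $H$ is homogeneous quadratic in each column $z_i$ and does not depend on its phase. It is therefore a real linear function of $z_iz_i^\dagger$ for each $i$ separately, which gives the multilinear map $\Phi$.\done

\end{document}
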